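# The Time Needed to Approximate a Sparsest Null Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse null space basis problem asks for a basis of the null space of a matrix with the fewest nonzeros. Coleman and Pothen proved that it is NP-hard. We determine how its running time depends on the approximation ratio, assuming that 3SAT with $m$ clauses cannot be solved in time $2^{O(m^{1-\delta})}$ for any $\delta>0$. For matrices with $n$ columns and fixed $0<\alpha<1$, ratio $n^\alpha$ can be attained in time $2^{O(n^{1-\alpha})}$ times a polynomial in the input length. Under the assumption, the exponent $1-\alpha$ cannot be lowered.

The lower bound follows from an unconditional, deterministic reduction. For each fixed rational $0<\beta<1$, it maps a formula with $m$ clauses to an integer matrix with $n=m^{1/\beta+o(1)}$ columns. If the formula is satisfiable, some null basis has at most $n^{\beta+o(1)}$ nonzeros in each column. Otherwise every real null basis has $n^{2-o(1)}$ nonzeros. The main tool is a theorem that glues sparse tables of real numbers, of arbitrary signs, from their marginals.

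## 1. Introduction and Overview

A null space method minimizes a function subject to $Ax=b$ by moving along the columns of a *null basis* $N$, a matrix whose columns are a basis of the null space of $A$. Its storage and work depend on $|N|$, the number of nonzeros in $N$. This led Coleman and Pothen (1984) to the Null Space Problem:

> (NSP) Given a rational $t\times n$ matrix $A$, find a null basis $N$ that minimizes $|N|$.

An algorithm has *ratio* $\rho$ if its basis always has at most $\rho$ times the optimal number of nonzeros. Gaussian elimination has ratio $n$. We ask how much time must be spent to do better.

Coleman and Pothen showed that (NSP) is NP-hard (their Theorem 6.2), as did Stockmeyer; see McCormick (1983). Gottlieb and Neylon (2016) excluded ratio $2^{\log^{1/2-o(1)}n}$ in polynomial time unless NP has quasi-polynomial algorithms. They also gave a randomized algorithm of ratio $O(n/\log n)$, based on work of Berman and Karpinski.

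More is known about finding a single sparse vector. In a real subspace, Bhattiprolu, Guruswami, Lee, and Ren (2025) excluded every constant ratio if NP $\not\subseteq$ BPP, and ratio $n^{c/\log\log n}$, for some $c>0$, if NP has no randomized subexponential algorithms. Over the binary field, Song proved that the nearest codeword problem is NP-hard to approximate within $n^{1-\delta}$. Gao (2026) presents that proof, extends it to fixed finite fields, and reduces the length of the code to $m^{4/\delta^2+O(1/\delta)}$ for a formula of size $m$.

To obtain a sharp bound on running time we need a reduction whose output is larger than the formula by essentially the gap alone. Our main result is such a reduction, for whole bases and over the reals.

**Theorem 1.1.** *(Gap Theorem) Fix a rational $0<\beta<1$. A deterministic polynomial time algorithm maps each 3-CNF formula $\varphi$ with $m$ clauses to an integer matrix $A$ of full row rank with $n=m^{1/\beta+o(1)}$ columns, such that:*

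*(i) if $\varphi$ is satisfiable, $A$ has an integer null basis with at most $n^{\beta+o(1)}$ nonzeros in each column;*

*(ii) if $\varphi$ is unsatisfiable, every real null basis of $A$ has at least $n^{2-o(1)}$ nonzeros.*

*The terms $o(1)$ tend to zero with growing $m$, uniformly in $\varphi$.*

No null basis has more than $n^2$ nonzeros, so the exponent in (ii) is the largest possible. For running times we use the following hypothesis.

> (SH) There is no $\delta>0$ for which 3SAT with $m$ clauses can be decided in deterministic time $2^{O(m^{1-\delta})}$.

This is a form of the Satisfiability Hypothesis of Stearns and Hunt (1990); see the MIT Hardness Group (2026) for its use in approximation. We do not need the stronger Exponential Time Hypothesis.

**Theorem 1.2.** *(Trade-off Theorem) Fix $0<\alpha<1$. Running times are for deterministic algorithms, and omit a factor polynomial in the length of the input.*

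*(i) Ratio $n^\alpha$ for (NSP) can be attained in time $2^{O(n^{1-\alpha})}$.*

*(ii) If (SH) holds, ratio $n^\alpha$ cannot be attained in time $2^{O(n^{1-\alpha-\delta})}$ for any $\delta>0$.*

*(iii) It is NP-hard to attain ratio $n^\alpha$.*

Part (i) is routine, and part (iii) is a by-product; the point is the matching exponent in (ii). Chalermsook, Laekhanukit, and Nanongkai (2013) proved a trade-off of this shape for independent sets. We know of no earlier one for (NSP).

As in the reduction of Arora, Babai, Stern, and Sweedyk (1997), a sparse null vector will consist of indicators of local views of a satisfying assignment. The difficulty is that a real null vector can combine many views with coefficients that cancel. Section 2 introduces the hashing that controls cancellation. In Section 3 we prove the gluing theorem, and use it to replace a large view by small ones. Section 4 lays the formula out on a grid in a secret-shared form, which lets us write down the null space without knowing a satisfying assignment. In Section 5 we glue almost linearly many local views into a global one. The matrix is constructed and the lower bounds are proved in Section 6. Section 7 gives the algorithm, and Section 8 lists what remains open.

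## 2. Tables and Lossless Lists

Logarithms are to base two, and $[q]=\{1,\dots,q\}$. Members of a list may repeat, and are counted with multiplicity.

A *view* is a finite-dimensional vector space $W$ over $\mathbb F_2$. A *label* of $W$ is an element of its dual $W^*$. The reader may think of $W$ as a space of parities of a long bit string, and of a label as their values.

A *table* on $W$ is a function $\mu:W^*\to\mathbb R$. It is *$s$-sparse* if it has at most $s$ nonzeros. Its *marginal* on a subspace $P\subseteq W$ is the table
$$(\mu|P)(y)=\sum_{x:\ x|P=y}\mu(x).$$
Two tables *agree on* $P$ if they have the same marginal there.

A list $P_1,\dots,P_q$ of subspaces of $W$ is *$(s,\varepsilon)$-lossless* if, for every random label $x$ taking at most $s$ values, there are functions $f_i$ with
$$\Pr[f_i(x|P_i)\ne x]\le\varepsilon .$$
Here $i$ is uniform and independent of $x$. A label in a set $S$ is *isolated* by $P$ if no other member of $S$ has the same restriction to $P$. At a label isolated in the support of a table, no cancellation occurs in the marginal.

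**Lemma 2.1.** *Let $P_1,\dots,P_q$ be $(s,\varepsilon)$-lossless on $W$, with $s\ge2$.*

*(a) If $|S|\le s$, then $x$ is isolated in $S$ by $P_i$ for all but a fraction $2\varepsilon$ of the pairs $(x,i)\in S\times[q]$.*

*(b) A nonzero $s$-sparse table has a nonzero marginal on all but a fraction $2\varepsilon$ of the $P_i$.*

*(c) Any more than $2\varepsilon q$ of the $P_i$ span $W$.*

*(d) If each $P_i$ has an $(s,\varepsilon')$-lossless list, all of one length, then the combined list is $(s,\varepsilon+\varepsilon')$-lossless on $W$.*

*(e) If $s=2^r$ with $r$ an integer, the list $P_i\otimes Z$ is $(s,2r\varepsilon)$-lossless on $W\otimes Z$, for every view $Z$.*

**Proof:** For (a), take $x$ uniform on $S$. Among $k\ge2$ labels with one restriction, at least $k-1\ge k/2$ are decoded wrongly. For (b), apply (a) to the support and choose the label that is isolated most often. For (c), suppose a label $x\neq0$ vanishes on the chosen subspaces, and apply (b) to the table with value $1$ at $0$ and $-1$ at $x$. For (d), decode in two steps.

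For (e), regard a label of $W\otimes Z$ as a linear map $Z\to W^*$. Two distinct maps differ at a random vector with probability at least $1/2$. Hence there are $z_1,\dots,z_{2r}\in Z$ whose images distinguish the at most $2^r$ values of $x$. The restriction of $x$ to $P_i\otimes Z$ determines each $x(z_j)|P_i$. Decode the $2r$ labels $x(z_j)$ separately. ∎

The next lemma restates a theorem of Guruswami, Umans, and Vadhan (2009). The linear form of their construction was used by Cheraghchi (2010).

**Lemma 2.2.** *Let $L,b,u$ be positive integers, let $0<\varepsilon<1$, and let $q\ge2^uLb/\varepsilon$ be a power of two. A view of dimension at most $L$ has a $(2^b,\varepsilon)$-lossless list of $q$ subspaces, each of dimension at most $\lceil b/u\rceil\log q$. The list can be computed in time polynomial in $q$.*

**Proof:** Let $E$ be irreducible of degree $L$ over $\mathbb F_q$; it can be found deterministically (Shoup (1990)). For a polynomial $f$ of degree less than $L$, put $f_j=f^{H^j}\bmod E$ and
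$$\Gamma(f,y)=(y,f_0(y),\dots,f_{k-1}(y)),\qquad y\in\mathbb F_q .$$
Theorem 3.3 of Guruswami, Umans, and Vadhan states that every set $S$ of at most $H^k$ polynomials satisfies
$$|\Gamma(S\times\mathbb F_q)|\ge\big(q-(L-1)(H-1)k\big)|S| .$$
Take $H=2^u$ and $k=\lceil b/u\rceil$. The right side is at least $(1-\varepsilon)q|S|$, and for each $y$ the map $f\mapsto(f_0(y),\dots,f_{k-1}(y))$ is $\mathbb F_2$-linear. Embed $W^*$ linearly among the polynomials, and let $P_y$ be spanned by the coordinates of this map.

Decode to the most probable preimage. If $S_\theta$ is the set of labels of probability greater than $\theta$, the probability of success is
$$\frac1q\int_0^1|\Gamma(S_\theta\times\mathbb F_q)|\,d\theta\ \ge\ (1-\varepsilon)\int_0^1|S_\theta|\,d\theta=1-\varepsilon .\qquad∎$$

## 3. Gluing and Compression

From now on $\varepsilon=10^{-4}$.

A *frame* in a view $W$ consists of three lists of $q$ subspaces, called *planes*. Planes in different lists are *transversal*. Two transversal planes meet in a *line*, and three meet in a *point*. The frame is *$s$-regular* if the following hold.

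(F1) The $q^2$ points in each plane form an $(s,\varepsilon)$-lossless list on that plane.

(F2) Each line is spanned by any $0.8q$ of its $q$ points.

(F3) Suppose labels are given on at least $0.9q$ planes of each list, and those on transversal planes agree on the common line. Then they are restrictions of one label of $W$.

The use of three directions comes from the plane test of Raz and Safra (1997) and the tensor code tests of Ben-Sasson and Sudan (2006) and Viderman (2015). Matching the entries of local lists around triangles is familiar from list agreement testing; see Gotlib and Kaufman (2022) and Bafna and Minzer (2023). Here the lists are long and carry signed weights, and the conclusion is exact.

**Theorem 3.1.** *(Gluing Theorem) In a $3s$-regular frame, let some of the planes carry $s$-sparse tables. Suppose that each of these tables agrees, on the common line, with the tables of at least $(1-\varepsilon)q$ planes in each of the other two lists. Then all the given tables are marginals of one $2s$-sparse table on $W$.*

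**Proof:** We remove one global label at a time. The argument for one removal uses only that the tables are $3s$-sparse and not all zero.

An *element* is a pair $e=(P,y)$, where $P$ carries a table that is nonzero at $y$. Let there be $J$ elements. Elements $(P,y)$ and $(P',y')$ on transversal planes are *matched* if the two tables agree on the line $P\cap P'$, the labels $y,y'$ agree on it, and each label is isolated by it in its own support. We then write $e[P']=(P',y')$. Matched elements have equal values in their tables.

Among the $2qJ$ pairs $(e,P')$, the match can fail to exist in three ways.

1. The plane $P'$ has no agreeing table. This accounts for a fraction at most $\varepsilon$.
2. The label $y$ is not isolated by the line. Then it is isolated by no point of the line. By (F1) and Lemma 2.1(a), this accounts for at most $2\varepsilon$.
3. Neither of these occurs, so some $y'$ in the support on $P'$ agrees with $y$ on the line, but $y'$ is not isolated. Then $((P',y'),P)$ is a pair of the second kind, and it determines $(e,P')$. This accounts for at most $2\varepsilon$.

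So at most a fraction $5\varepsilon$ of the matches are missing.

Next consider the $q^2J$ triples $(e;P',P'')$, with one plane from each list transversal to the plane $P$ of $e$. Order the lists cyclically, and let $P'$ be in the list following that of $P$. Call the triple *closed* if $e[P']$ and $e[P'']$ exist and are matched to each other.

One of $e[P'],e[P'']$ is missing for a fraction at most $10\varepsilon$ of the triples. The map $(e;P',P'')\mapsto(e[P'];P'',P)$ is injective where defined, so $e[P'][P'']$ is missing for at most a further $10\varepsilon$. If $e[P'][P'']$ and $e[P'']$ both exist and differ, then $e[P'']$ is not isolated by the point $P\cap P'\cap P''$. By (F1) and the same injectivity, this accounts for at most $2\varepsilon$. Thus all but a fraction $22\varepsilon$ of the triples are closed.

Choose $e$ uniformly, and number the lists cyclically so that $e$ lies in the first. Independently choose planes $P_1,P_2,P_3$ from the three lists, and $Q$ from the second. Each of $e[Q]$ and $e[P_3]$ equals any given element with probability at most $1/J$. Hence, with probability at least $1-88\varepsilon$, all four triples
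$$(e;P_2,P_3),\quad(e;Q,P_3),\quad(e[Q];P_3,P_1),\quad(e[P_3];P_1,P_2)$$
exist and are closed. In that event
$$f(P_1)=e[Q][P_1],\qquad f(P_2)=e[P_2],\qquad f(P_3)=e[P_3]$$
are matched in pairs. Fix $e$ and $Q$ so that this holds for a fraction at least $1-88\varepsilon$ of the triples of planes.

Call a plane *typical* if it holds for at least nine tenths of the triples containing that plane. Each list has at least $(1-880\varepsilon)q>0.9q$ typical planes. For two typical transversal planes $P,P'$, there are at least $0.8q$ planes $P''$ in the third list with $f(P'')$ matched to both $f(P)$ and $f(P')$. So the two labels agree at $0.8q$ points, and by (F2) on their line. By (F3), the labels $f(P)$ on typical planes are restrictions of one label $x$ of $W$. All these elements have the same value $\theta$ as $e$.

Subtract $\theta$ at $x|P$ from the table on every plane $P$ that carries one. All agreements persist. At least $2.7q$ elements disappear, and at most $0.3q$ appear. Since initially $J\le3qs$, there can be at most $1.25s$ such rounds, and the tables stay $3s$-sparse throughout. The process ends with all tables zero. The subtracted labels, with their values, form the required table. ∎

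We now fix the parameters of the reduction. Let $c=1/\beta-1$, and put
$$\lambda=\log m,\qquad \kappa=\lceil c\lambda\rceil,\qquad K=2^\kappa,\qquad r=\kappa+\lceil\lambda^{1/2}\rceil .$$
Implied constants may depend on $\beta$, and $m$ is assumed sufficiently large. Note that $K\,2^{O(\lambda^{1/5})}\le 2^r$. Every sparse table below satisfies a bound of this form.

Let $L=2^{O(\lambda^{1/5})}$ bound the dimensions of the views to be compressed. Put $u=\lceil\lambda^{3/5}\rceil$, and let $q$ be the least power of two with $q\ge2^{u+1}L(r+L)/\varepsilon$. Then $\log q=(1+\gamma)u$ with $\gamma=O(\lambda^{-2/5})$. Define
$$R=\lceil(r+u)(1+\gamma)\rceil+514=\kappa+O(\lambda^{3/5}).$$
For $0\le a\le L$, Lemma 2.2 gives every view of dimension at most $L$ a $(2^{r+a},\varepsilon/2)$-lossless list of $q$ subspaces of dimension at most $R-514+2a$. For each view we fix one such list with $a=0$, and call it the *sketch* of the view. By Lemma 2.1(b), two $2^{r-1}$-sparse tables that agree on every member of the sketch are equal.

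**Theorem 3.2.** *(Compression Theorem) Let $\dim W\le L$, and let $\mathcal Y$ be a nonempty set of subspaces of $W$ of dimension at most $R$. In time polynomial in $m$ and $|\mathcal Y|$ we can compute a set $\mathcal F$ of at most $|\mathcal Y|\,m^{o(1)}$ subspaces of $W$, of dimension at most $R+5$, with the following property.*

*If a table $\mu$ on $W$ has $K$-sparse marginals on all members of $\mathcal F$, then some $K2^{O(\lambda^{1/5})}$-sparse table on $W$ agrees with $\mu$ on all members of $\mathcal Y$.*

**Proof:** We use induction on $\dim W$. If $\dim W\le R+5$, take $\mathcal F=\{W\}$. Otherwise let $a=\lfloor(\dim W-R)/6\rfloor$, and write
$$W^*=U\oplus\mathbb F_2^a\oplus\mathbb F_2^a\oplus\mathbb F_2^a,\qquad \dim U\ge R+3a .$$

*The frame.* There are linear maps $g_1,\dots,g_q$ on $U$, of rank at most $R+2a$, that form a $(2^{r+a},\varepsilon/2)$-lossless list. Choose injective linear maps $T_i:\mathbb F_2^a\to\ker g_i$. The $i$-th plane of the first list is the subspace of $W$ whose restriction map is
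$$(y_0,y_1,y_2,y_3)\mapsto(y_0+T_iy_1,\ y_2,\ y_3).$$
The other two lists absorb $y_2$ and $y_3$ in the same way. A line of the first two lists has labels $(y_0+T_iy_1+T_jy_2,\ y_3)$, and a point has labels $y_0+T_iy_1+T_jy_2+T_ky_3$.

From $y_0+T_iy$ we can compute $g_i(y_0)$, decode $y_0$, and then recover $y$. So each list of planes is $(2^{r+a},\varepsilon/2)$-lossless on $W$. The same holds for each list of $q$ lines in a plane, and for the points on a line. Lemma 2.1(c,d) gives (F1) and (F2).

For (F3), agreement between the first two lists forces all their labels to have the same $y_3$. Similarly $y_1$ and $y_2$ are well defined. Write $\xi_i,\xi'_j,\xi''_k$ for the components in $U$ of the given labels. Agreement now says that the vectors $\xi_i+T_iy_1$, $\xi'_j+T_jy_2$, and $\xi''_k+T_ky_3$ all have one value $y_0$. The label $(y_0,y_1,y_2,y_3)$ is as required. Thus the frame is $2^r$-regular.

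*The recursion.* For each $Y\in\mathcal Y$ choose a subspace $W_Y\supseteq Y$ of codimension $a$ in $W$. The *children* of $W$ are these subspaces and the $3q$ planes. Two children are *neighbors* if they are transversal planes, or if one is some $W_Y$ and the other is a plane of the first list. Assign to each child the members of the sketches of its intersections with its neighbors. Assign $Y$ to $W_Y$ as well. Apply the induction to each child with its assigned set, and let $\mathcal F$ be the union of the results.

Given $\mu$, each child receives an $s$-sparse table that agrees with $\mu$ on its assigned set, where $s$ is the bound for the children. The tables of neighbors agree on the sketch of their intersection, and hence on the intersection. Theorem 3.1 glues the tables on the planes into a $2s$-sparse table $\nu$.

It remains to show that $\nu|W_Y$ is the table received by $W_Y$. Their difference $\Delta$ is $3s$-sparse, and has zero marginal on $W_Y\cap P$ for every plane $P$ of the first list. Suppose $\Delta\ne0$. Let $S$ consist of the labels of $W$ whose restrictions to $W_Y$ lie in the support of $\Delta$. Since $|S|\le2^{r+a}$, some $x\in S$ is isolated by some such $P$.

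If $x'\in S$ agrees with $x$ on $W_Y\cap P$, there is a label that equals $x'$ on $W_Y$ and equals $x$ on $P$. It lies in $S$, so it is $x$. Hence $x|W_Y$ is isolated in the support of $\Delta$ by $W_Y\cap P$, a contradiction. So $\nu$ agrees with $\mu$ on $Y$.

*The count.* The assigned sets have total size at most
$$2q(3q^2+q|\mathcal Y|)+|\mathcal Y|\le9q^3|\mathcal Y| .$$
Each step multiplies $\dim W-R$ by at most $10/11$, so the depth is $O(\log L)=O(\lambda^{1/5})$. Therefore $|\mathcal F|\le|\mathcal Y|\,2^{O(\lambda^{4/5})}$. The sparsity doubles at each level, which gives the stated bound and justifies $3s\le2^r$ above. ∎

## 4. Laying Out a Formula on a Grid

Let $d=2^{D+1}$ be the least power of two with $d\ge\lambda^{4/5}$. We work on a grid $[h]^d$ of *positions*, with Hamming distance. An *array* stores $\ell$ bits at each position. A *check* attached to a position is a condition on at most $514$ bits, all stored on one axis-parallel line through that position.

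The construction combines standard ideas: routing as in Polishchuk and Spielman (1994), the pairwise pads of Chaum (1988), and simulated parties as in Ishai, Kushilevitz, Ostrovsky, and Sahai (2007).

**Lemma 4.1.** *In polynomial time we can construct from $\varphi$ a power of two $h$ with $m\le h^d\le m^{1+o(1)}$, a number $\ell=O(d)$, and $O(d)$ checks at each position. There are also $512$ "nodes", a set $\Pi(a)$ of at most three nodes for each position $a$, and a distribution $\mathcal D_\pi$ on arrays for each node $\pi$, with these properties.*

*(a) If $\varphi$ is unsatisfiable, every array fails checks at a fraction $\Omega(1/d)$ of the positions.*

*(b) If $\pi\notin\Pi(a)$, the checks attached to $a$ always pass under $\mathcal D_\pi$.*

*(c) For positions $a,a'$, the joint law of the bits within distance two of $a$ or $a'$ is the same under all $\mathcal D_\pi$ with $\pi\notin\Pi(a)\cup\Pi(a')$. If $\varphi$ is satisfiable, one distribution $\mathcal D$ on arrays has all these laws.*

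*(d) The bias of any parity of bits under $\mathcal D_\pi$ can be computed in polynomial time.*

**Proof:** We use the quasi-linear PCP theorem of Dinur (2007) and Ben-Sasson and Sudan (2008), with the degree reduction of Papadimitriou and Yannakakis (1991). In polynomial time it transforms $\varphi$ into a 3-CNF formula with $m(\log m)^{O(1)}$ clauses in which each variable occurs a bounded number of times. Satisfiability is preserved, and in the unsatisfiable case every assignment falsifies a constant fraction of the clauses.

Let the bit $y_{j,i}$ indicate that the $i$-th literal of clause $j$ is false. Over $\mathbb F_2$, impose $y_{j,1}y_{j,2}y_{j,3}=0$ for each clause, and an equation $y+y'=\text{constant}$ for each two consecutive occurrences of a variable. Each bit lies in at most three equations. The system is solvable if $\varphi$ is satisfiable. Otherwise, because occurrences are bounded, every assignment violates a constant fraction of the equations. Taking disjoint copies if necessary, assume there are $m_1\ge m$ equations.

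*Shares.* Write each bit as a sum of eight *shares*, $y=y^1+\dots+y^8$. The nodes are the triples $\pi\in[8]^3$. Node $\pi$ *knows* the share $y_{j,i}^{\pi_i}$ for every $j$ and $i$. Expand an equation $E$ in the shares. Each monomial is known to some node, so $E$ takes the form $\sum_\pi g_{E,\pi}=0$, where $g_{E,\pi}$ involves only shares known to $\pi$.

For each $E$ and each pair of distinct nodes, introduce a *pad* $e_{E,\{\pi,\pi'\}}$ known to both. The *node equations* are
$$g_{E,\pi}=\sum_{\pi'\ne\pi}e_{E,\{\pi,\pi'\}} .\tag{1}$$
Their sum over $\pi$ is $E$.

*Layout.* Let $h$ be the least power of two with $h^d\ge2^{27}m_1$. Then $h^d\le m^{1+o(1)}$ and $\log h=\Theta(\lambda^{1/5})$. Write each of the first three coordinates of a position as a node together with a remainder. A position then consists of a *tag*, which is a triple of nodes, and an *address* in a $d$-dimensional box of size $h^d/2^{27}$. Let $\Pi(a)$ be the set of nodes in the tag of $a$. Take disjoint copies of the system until its equations fill at least half of the addresses, one equation to an address.

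At the address of $E$, with tag $(\pi,\pi,\pi)$, store the *record* of $(E,\pi)$. It holds the $511$ pads of $\pi$ for $E$ and the shares known to $\pi$ of the bits of $E$. Attach a check for (1).

Join two copies of a share or pad by a *wire* whenever their records have the same equation or the same node. A wire is a sequence of axis-parallel steps, with a new bit at each intermediate position and an equality check for each step.

Wires for the same equation keep their address and pass through the tags
$$(\pi,\pi,\pi),\quad(\pi',\pi,\pi),\quad(\pi',\pi',\pi),\quad(\pi',\pi',\pi').$$
Wires for the same node keep their tag. They form a multigraph of bounded degree on the addresses, which we split into $O(1)$ matchings. Every permutation of a $d$-dimensional box is a product of $2d-1$ permutations that each change one coordinate, and such a product is found by repeated bipartite edge coloring (Beneš (1965)). Routing each matching this way uses $O(d)$ bits and checks at each position.

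*Proof of (a).* Discard an equation if a position with a failed check lies on one of its records or on a wire leaving one of them. Each such position discards $O(d)$ equations. Among the remaining equations all copies of a share or pad agree. Summing (1) shows that one assignment satisfies all these equations. So $\Omega(h^d)$ equations were discarded, and (a) follows.

*The distributions.* To sample $\mathcal D_\pi$, set every $y_{j,i}$ to zero, and choose the shares uniformly subject to their sums. Choose the pads not known to $\pi$ uniformly. Determine the other pads from the equations (1) of the nodes other than $\pi$. Copy values along the wires, and set unused bits to zero. Only the node equations of $\pi$ can fail, which proves (b).

Each stored bit is known to all nodes in the tag of its position. A position within distance two of $a$ shares one of its first three coordinates with $a$. Hence the bits in (c) are known to the at most six nodes of $\Pi(a)\cup\Pi(a')$. These nodes know at most six of the eight shares of each bit, so their shares are independent and uniform. Given all the shares, their pads are uniform on the solutions of their own node equations. This description involves neither $\pi$ nor the values $y_{j,i}$.

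If $\varphi$ is satisfiable, start instead from a solution of the system, and choose the pads uniformly subject to all the equations (1). This is $\mathcal D$. For each $\pi$ it can be sampled by the procedure above, since the equations of $\pi$ follow from the others. This proves (c).

Finally, a parity of stored bits is a linear form in the freely chosen pads, plus terms that each involve the shares of a single clause. Its bias is zero if the linear form is nonzero. Otherwise it is a product, over the clauses, of averages of constant size. This proves (d). ∎

## 5. From Local Tables to a Global Table

We next construct $m^{1+o(1)}$ views of the grid, each of dimension $2^{O(\lambda^{1/5})}$, whose sparse tables can be glued even when a few are missing.

**Symbols.** Put $\varepsilon_0=2^{-\lceil\log\lambda\rceil^3}$ and $M=\mathbb F_2^{2h}$. Let $q_0$ be the least power of two with $q_0\ge4hr/\varepsilon_0$. Lemma 2.2, with $u=1$, gives a $(2^r,\varepsilon_0)$-lossless list $S_1^\circ,\dots,S_{q_0}^\circ$ on $M$, of dimensions at most $w=r\log q_0=O(\lambda^{6/5})$.

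Choose a basis $e_1,\dots,e_{2h}$ of $M$ such that $M'=\langle e_1,\dots,e_h\rangle$ satisfies
$$M'\cap(S_i^\circ+S_j^\circ)=0\quad\text{for all }i,j.\tag{2}$$
To do this, choose $e_1,\dots,e_h$ in turn. Each must avoid $q_0^2$ subspaces of codimension at least $h-2w>2\log q_0$. Fix its coordinates one at a time, keeping the expected number of these subspaces that contain it below one.

The *symbols of level $0$* are $S_i=S_i^\circ+\langle e_{a(i)}\rangle$, where $a(i)\in[h]$ is congruent to $i$ modulo $h$. We call $a(i)$ the *mark* of $S_i$.

Let $M_j=M^{\otimes2^j}$, with the product basis $e_a$, $a\in[2h]^{2^j}$. Let $q'$ be the least power of two with $q'\ge2(w+1)^2r/\varepsilon_0$; note that $q'\le q_0$. For each ordered pair $S,S'$ of symbols of level $j$, with marks $a,a'$, take a $(2^r,\varepsilon_0)$-lossless list of length $q'$ on $S\otimes S'$, again with $u=1$. Add $e_a\otimes e_{a'}$ to each member. These are the *symbols of level $j+1$*, with mark $(a,a')$.

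Every symbol has dimension at most $w+1$, and the marks of level $j$ are equidistributed on $[h]^{2^j}$. By Lemma 2.1(d,e), the symbols of level $j$ are $(2^r,\varepsilon_j)$-lossless on $M_j$, where $\varepsilon_{j+1}\le4r\varepsilon_j+\varepsilon_0$. Put
$$\varepsilon_*=(5r)^{D+1}\varepsilon_0=\lambda^{-\omega(1)} .$$
For $j\le D$ and every view $Z$, the same lemma gives:

> (∗) The lists $S\otimes Z$ on $M_j\otimes Z$, and $S\otimes S'\otimes Z$ on $M_j\otimes M_j\otimes Z$, are $(2^r,\varepsilon_*)$-lossless. Here $S,S'$ range over the symbols of level $j$.

**Sites and pieces.** For $k\in\{2,3,4\}$, a *$(j,k)$-site* is a $k$-tuple of symbols of level $j$. Its *stage* is $2j+k-2$, and we use only stages up to $2D$. Its *core* is the tensor product of its symbols, and its *mark* is the concatenation of their marks. Its *pieces* are the following subspaces of $M_j^{\otimes k}$.

- A $(0,2)$-site has the single piece $M\otimes M$.
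- Let $p$ be a $(j,k+1)$-site with $k\in\{2,3\}$. For each of its first three symbols, delete that symbol, take any piece of the remaining $(j,k)$-site, and insert the symbol again as a tensor factor in its old place. These are the pieces of $p$.
- A $(j+1,2)$-site has the pieces of the $(j,4)$-site from which its two symbols were built.

Induction gives four properties of a site of stage $i$.

(P1) It has at most $3^i$ pieces, each of dimension at most $4h^2(w+1)^i$.

(P2) Every piece contains the core.

(P3) For each axis-parallel line of the grid through the mark, some piece contains $e_b$ for all $b$ on that line.

(P4) Every piece lies in a tensor product in which two factors are $M$, and the others are the corresponding symbols of level $0$ from which the site was built.

For (P3), delete a symbol other than the one containing the direction of the line.

If $q_j$ is the number of symbols of level $j$, then $q_jq'=(q_0q')^{2^j}$. So the number $n_0$ of $(D,2)$-sites satisfies
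$$h^d\le n_0\le(q_0q')^d=h^d\,2^{O(d\log^3\lambda)}=m^{1+o(1)} .\tag{3}$$

**Theorem 5.1.** *(Local to Global Theorem) Let $C=32/\varepsilon^2$. Consider the $(j,k)$-sites, of stage $i$. Let $Z$ be a view, and suppose $3\cdot2^is\le2^r$. For some of the pieces $B$, let an $s$-sparse table on $B\otimes Z$ be given. Call a site "sound" if all its pieces have tables, and these agree in pairs on the intersections of their spaces.*

*If a fraction $\eta$ of the sites are not sound, there is a $2^is$-sparse table $\nu$ on $M_j^{\otimes k}\otimes Z$ that explains all but a fraction $C^i\eta$ of the sites. Here $\nu$ "explains" a site if the site is sound and its tables are marginals of $\nu$.*

**Proof:** At stage $0$ there is only one piece, and the claim is immediate. Passing from $(j,4)$ to $(j+1,2)$ repeats every site equally often, and changes nothing. It remains to pass from $(j,k)$, of stage $i$, to $(j,k+1)$.

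Define a frame in $M_j^{\otimes(k+1)}\otimes Z$. A plane is obtained by replacing one of the first three factors by a symbol. Properties (F1) and (F2) follow from (∗) and Lemma 2.1(c).

For (F3), the symbols of the labelled planes in the first list span $M_j$. Choose a basis of $M_j$ from their union. On tensors whose first factor is a given basis vector, define $x$ by the label of a plane whose symbol contains that vector. By the assumed agreements, $x$ extends every given label in the second and third lists. A plane of the first list is spanned by its lines with the labelled planes of the second, so $x$ extends its label too. The frame is therefore $2^r$-regular.

For a plane $P$ with symbol $S$, apply the induction to the sites having $S$ in that place, with $S\otimes Z$ in place of $Z$. This gives a $2^is$-sparse table $\nu_P$. Call a site *settled* if it is sound and is explained in each of its three planes. The fraction $\eta'$ of unsettled sites satisfies
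$$\eta'\le(1+3C^i)\eta\le4C^i\eta .$$
If $\eta'>\varepsilon^2/8$, then $C^{i+1}\eta>1$ and there is nothing to prove. So assume $\eta'\le\varepsilon^2/8$.

At a settled site, (P2) shows that the three tables $\nu_P$ agree on the core tensored with $Z$. By (∗), these spaces, taken over the sites of a line, form a lossless list on the line. If at least half of the sites of a line are settled, Lemma 2.1(b) shows that the tables of its two planes agree on it.

Retain a plane if at most a fraction $\varepsilon/4$ of its sites are unsettled. Each list loses a fraction at most $4\eta'/\varepsilon\le\varepsilon/2$ of its planes. In a retained plane, at most a fraction $\varepsilon/2$ of the lines with either transversal list have a majority of unsettled sites. So Theorem 3.1 applies to the retained planes, and gives a $2^{i+1}s$-sparse table $\nu$.

This table explains every settled site whose three planes are retained. The fraction of other sites is at most $(1+12/\varepsilon)\eta'\le C^{i+1}\eta$. ∎

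## 6. The Complexity of Approximating (NSP)

**The coordinates.** From here on a site is a $(D,2)$-site. Let $Z=\mathbb F_2^{\ell+\kappa}$ and $X=M^{\otimes d}\otimes Z$. A label $x$ of $X$ stores $\ell+\kappa$ bits at each element of $[2h]^d$. On the grid $[h]^d$, the first $\ell$ bits form an array, and the last $\kappa$ bits at position $a$ form a *flag* $z_a\in\mathbb F_2^\kappa$. The bits outside the grid are *filler*. Extend $\mathcal D_\pi$ and $\mathcal D$ to labels of $X$ by choosing flags and filler independently and uniformly.

Let $Y_a\subseteq X$ be spanned by the flag bits at $a$. For a check $\chi$, let $U_\chi$ be spanned by the bits that it reads. For a site $p$ with mark $a$, let $W_p$ be the sum of the spaces $B\otimes Z$ over its pieces $B$. By (P1), $\dim W_p\le L$ for a suitable $L=2^{O(\lambda^{1/5})}$. By (P2) and (P3), $W_p$ contains $Y_a$, and contains $U_\chi$ for every check $\chi$ attached to $a$.

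Let $\mathcal Y_p$ consist of:

- the space $Y_a$;
- the members of the sketch of $B\otimes Z$, for each piece $B$ of $p$;
- the spaces $H+U_\chi$, where $H$ is in the sketch of $W_p$ and $\chi$ is attached to $a$.

These $m^{o(1)}$ spaces have dimension at most $R$. Apply Theorem 3.2 to $W_p$ and $\mathcal Y_p$, add $Y_a$ to the result, and call it $\mathcal F_p$.

The columns of $A$ will be indexed by the triples $(p,F,y)$, with $F\in\mathcal F_p$ and $y\in F^*$. A vector thus consists of one *block* for each pair $(p,F)$, and that block is a table on $F$. By (3), the number of blocks is $n_1=m^{1+o(1)}$, and
$$m^{1+c}\le n_0K\le n\le2^{R+5}n_1=m^{1+c+o(1)} .\tag{4}$$
For a label $x$ of $X$, let $v(x)$ be the vector with a one at each $(p,F,x|F)$ and zeros elsewhere. It has $n_1$ nonzeros.

We would like to work inside the span of the vectors $v(x)$ that come from a satisfying assignment. The next lemma allows us to compute this span without the assignment.

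**Lemma 6.1.** *Let sites $p,p'$ have marks $a,a'$. The law of $x|(W_p+W_{p'})$ is the same under all $\mathcal D_\pi$ with $\pi\notin\Pi(a)\cup\Pi(a')$. If $\varphi$ is satisfiable, it is also the law under $\mathcal D$.*

**Proof:** It suffices to compare the biases of each parity in $W_p+W_{p'}$. A parity involving filler has bias zero. The other parities lie in $M'^{\otimes d}\otimes Z$.

In each of the $d$ directions, the two sites use two symbols $S_i,S_j$ of level $0$. By (2), there is a projection of $M$ onto $M'$ that annihilates $S_i^\circ+S_j^\circ$. Take the tensor product of these projections and the identity on $Z$. It fixes every parity without filler. By (P4), it maps $W_p+W_{p'}$ into the span of the bits at positions within distance two of $a$ or $a'$. So a parity in $W_p+W_{p'}$ without filler involves only those bits, and Lemma 4.1(c) applies. ∎

Define an $n\times n$ matrix $G$ by
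$$G_{(p,F,y),(p',F',y')}=\Pr[\,x|F=y\ \text{ and }\ x|F'=y'\,],$$
using the common law in Lemma 6.1. The space $F+F'$ has at most $2^{2R+10}=m^{O(1)}$ elements. So $G$ can be computed exactly in polynomial time, by Fourier inversion and Lemma 4.1(d). Let $V$ be the column space of $G$.

**Lemma 6.2.** *For every $v\in V$ there are tables $\mu_p$ on the spaces $W_p$ such that:*

*(a) the blocks of $v$ at $p$ are marginals of $\mu_p$;*

*(b) $\mu_p$ and $\mu_{p'}$ agree on $W_p\cap W_{p'}$;*

*(c) $\mu_p$ vanishes at labels that fail a check attached to the mark of $p$.*

**Proof:** By linearity we may take $v$ to be column $(p'',F,y)$ of $G$. Put $\mu_p(\xi)=\Pr[x|W_p=\xi,\ x|F=y]$, under the common law for $p$ and $p''$. Then (a) is clear, and (c) follows from Lemma 4.1(b). For (b), evaluate both tables under one $\mathcal D_\pi$, with $\pi$ outside the at most nine nodes belonging to the three marks. ∎

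For $v\in V$, a position $a$, and $z\in\mathbb F_2^\kappa\setminus\{0\}$, let $\Lambda v(a,z)$ be the entry of $v$ at $(p,Y_a,z)$. Here $p$ is any site with mark $a$; the choice does not matter, by Lemma 6.2.

The map $\Lambda$ takes $V$ onto $\mathbb R^{h^d(K-1)}$. Indeed, choose one site for each mark. The corresponding principal submatrix of $G$ is the matrix of second moments of the indicators of the events $z_a=z$, $z\neq0$, under uniform flags. These functions are linearly independent, so the submatrix is nonsingular.

**The matrix.** Take an explicit binary linear code of length $h^d$ whose dimension $g$ and distance are both $\Omega(h^d)$ (Justesen (1972)). Regard a basis $\sigma_1,\dots,\sigma_g$ of it as real $0/1$ vectors, and let $\mathcal C$ be their real span. Then $\dim\mathcal C=g$.

Every nonzero vector of $\mathcal C$ has $\Omega(h^d)$ nonzeros. For if a set of positions supports such a vector, it supports one whose coefficients in the $\sigma_i$ are coprime integers. Reduction modulo two gives a nonzero codeword supported on that set.

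Define
$$V_\varphi=\{\,v\in V:\ \Lambda v(\cdot,z)\in\mathcal C\ \text{ for every }z\ne0\,\}.$$
By Gaussian elimination, compute an integer matrix $A$ of full row rank whose null space is $V_\varphi$. The whole construction takes polynomial time. Since $\Lambda$ is onto,
$$\dim\Lambda(V_\varphi)=g(K-1).\tag{5}$$

**Lemma 6.3.** *If $\varphi$ is satisfiable, $V_\varphi$ has an integer basis with at most $3n_1$ nonzeros in each vector.*

**Proof:** By Lemma 6.1, $G$ is the expectation of $v(x)v(x)^T$ under $\mathcal D$. So $V$ is spanned by the $v(x)$ with $x$ in the support of $\mathcal D$. All labels in this proof lie in that support, and their flags can be chosen freely.

Let $V_0$ be spanned by the vectors
$$v(x)-v(x')-v(x''),$$
where the flags of $x'$ and $x''$ are nonzero on disjoint sets of positions and add up to the flags of $x$. The map $\Lambda$ annihilates these vectors.

Taking $x=x'=x''$ shows that $v(x)\in V_0$ when all flags of $x$ vanish. Taking $x''$ with zero flags then shows that $v(x)$ modulo $V_0$ depends only on the flags of $x$. Splitting the flags repeatedly, we see that $V/V_0$ is spanned by the $h^d(K-1)$ classes with a single nonzero flag. Since $\Lambda$ is onto, $V_0$ is its kernel in $V$.

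Hence $V_\varphi$ is spanned by the generators of $V_0$ and the vectors $v(x)$ with flags $z_a=\sigma_i(a)z$, for $1\le i\le g$ and $z\ne0$. Each has at most $3n_1$ nonzeros. Select a basis from among them. ∎

**Lemma 6.4.** *Let $\eta=d^{-2}C^{-2D}=\lambda^{-O(1)}$. If $\varphi$ is unsatisfiable, every $v\in V_\varphi$ with $\Lambda v\ne0$ has at least $\eta n_0K$ nonzeros.*

**Proof:** Let $v\in V_\varphi$ have fewer nonzeros, and take the tables $\mu_p$ of Lemma 6.2. Call a site *light* if all its blocks are $K$-sparse. All but a fraction $\eta$ of the sites are light. At a light site, Theorem 3.2 gives an $s$-sparse table $\nu_p$ on $W_p$ that agrees with $\mu_p$ on $\mathcal Y_p$, where $s=K2^{O(\lambda^{1/5})}$.

First we show that every label in the support of $\nu_p$ passes every check $\chi$ attached to the mark of $p$. Let $\nu'$ be the part of $\nu_p$ on labels that fail $\chi$, and let $H$ be in the sketch of $W_p$. Each entry of $\nu'|H$ is a sum of entries of $\nu_p|(H+U_\chi)$ at failing labels. These are entries of $\mu_p|(H+U_\chi)$, and they vanish by Lemma 6.2(c). So $\nu'$ has zero marginals on the sketch, and $\nu'=0$.

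If two light sites share a piece $B$, their tables $\nu_p$ agree on the sketch of $B\otimes Z$ by Lemma 6.2(b). Hence they agree on $B\otimes Z$. Give that space this common marginal. Every light site is now sound.

Theorem 5.1 gives a $4^Ds$-sparse table $\nu$ on $X$ that explains all but a fraction $C^{2D}\eta=d^{-2}$ of the sites. Call a site *good* if it is light and explained. All but a fraction $2d^{-2}$ of the sites are good.

Suppose $\nu\ne0$. By (∗) and Lemma 2.1(a), some $x$ in its support is isolated by the core, tensored with $Z$, at all but a fraction $2\varepsilon_*$ of the sites. Let $p$ be a good site at which $x$ is isolated, and let $\chi$ be attached to its mark. By (P3), $p$ has a piece $B$ with $U_\chi\subseteq B\otimes Z$. By (P2), $x$ is isolated by $B\otimes Z$, so the table on this space is nonzero at the restriction of $x$. That table is a marginal of $\nu_p$. Therefore $x$ agrees on $U_\chi$ with a label in the support of $\nu_p$, and $x$ passes $\chi$.

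The marks are equidistributed. So the array stored in $x$ fails checks at a fraction at most $2d^{-2}+2\varepsilon_*=o(1/d)$ of the positions. This contradicts Lemma 4.1(a).

Thus $\nu=0$. At a good site $p$ with mark $a$, the space $Y_a$ lies in $B\otimes Z$ for every piece $B$, so
$$\mu_p|Y_a=\nu_p|Y_a=\nu|Y_a=0 .$$
Each vector $\Lambda v(\cdot,z)\in\mathcal C$ therefore has at most $2d^{-2}h^d$ nonzeros. This is less than the distance of $\mathcal C$, so $\Lambda v=0$. ∎

**Proof of Theorem 1.1:** By (4), $n=m^{1+c+o(1)}=m^{1/\beta+o(1)}$. If $\varphi$ is satisfiable, Lemma 6.3 gives a null basis with at most $3n_1=n^{\beta+o(1)}$ nonzeros in each column.

Suppose $\varphi$ is unsatisfiable. By (5), every null basis $N$ has at least $g(K-1)$ columns on which $\Lambda$ is nonzero. Lemma 6.4 gives
$$|N|\ge g(K-1)\,\eta\,n_0K\ge m^{2+2c-o(1)}=n^{2-o(1)} .\qquad∎$$

**Proof of Theorem 1.2(ii) and (iii):** Choose a rational $0<\beta<1-\alpha$ and a rational $\theta$ with $1+\alpha+\beta<\theta<2$. Run an algorithm of ratio $n^\alpha$ on the matrix of Theorem 1.1. For large $m$, its output has fewer than $n^\theta$ nonzeros exactly when $\varphi$ is satisfiable. This proves (iii).

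For (ii), we may assume $\delta<1-\alpha$, and we choose $\beta>1-\alpha-\delta$. Then
$$n^{1-\alpha-\delta}=m^{(1-\alpha-\delta)/\beta+o(1)}\le m^{1-\delta'}$$
for some $\delta'>0$ and all large $m$. An algorithm with the running time in (ii) would therefore contradict (SH). ∎

## 7. A Block Greedy Algorithm

The upper bound combines the greedy algorithm of Coleman and Pothen with the familiar device of enumerating unions of blocks, used for other problems by Cygan, Kowalik, and Wykurz (2009). Gottlieb and Neylon observed that the greedy algorithm tolerates approximate steps.

**Algorithm 7.1.** Given $A$ and a positive integer $\rho$, find a null basis $N$.

1. [partition] Divide the columns of $A$ into $\lceil n/\rho\rceil$ groups of size at most $\rho$. Let $N$ be empty.
2. [augment] Consider all unions of groups, in nondecreasing order of the number of groups. For each union, compute a basis of the null vectors supported on it. Append to $N$, one at a time, those that are independent of its current columns.

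**Theorem 7.1.** *Algorithm 7.1 has ratio $\rho$. Its running time is $2^{\lceil n/\rho\rceil}$ times a polynomial in the length of the input.*

**Proof:** The time bound is clear, and the last union ensures that $N$ is a null basis. Let the columns of a sparsest null basis have $s_1\le s_2\le\cdots$ nonzeros. Each of its first $i$ columns is supported on at most $s_i$ groups. Once all unions of at most $s_i$ groups have been considered, the span of $N$ contains these $i$ columns. So the $i$-th column of $N$ has been chosen by then, and it has at most $\rho s_i$ nonzeros. Sum over $i$. ∎

Taking $\rho=\lfloor n^\alpha\rfloor$ proves Theorem 1.2(i).

## 8. Conclusions

For each fixed $0<\alpha<1$, and under (SH), the best running time for ratio $n^\alpha$ is $2^{n^{1-\alpha+o(1)}}$, up to a polynomial in the input length. In this sense no algorithm improves on the enumeration in Algorithm 7.1. A basis of a subspace and a matrix with that null space can be computed from one another, so the same statements hold for matrix sparsification, with $n$ the length of the vectors.

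Several questions remain. We do not show that our matrices $A$ are sparse, or that they have the weak Haar property assumed in the matching algorithms of Coleman and Pothen. The sparse basis of Lemma 6.3 need not be fundamental or orthogonal, so the trade-off for those variants is open. Lemma 6.4 applies only to vectors with $\Lambda v\ne0$, and so gives no bound for a minimum circuit. Finally, we have kept $\alpha$ fixed. It would be interesting to know whether the polynomial time ratio $O(n/\log n)$ is optimal.

## References

Arora, S., L. Babai, J. Stern, and Z. Sweedyk (1997). The Hardness of Approximate Optima in Lattices, Codes, and Systems of Linear Equations. *Journal of Computer and System Sciences* **54**.

Bafna, M. and D. Minzer (2023). Characterizing Direct Product Testing via Coboundary Expansion. arXiv:2308.09668.

Beneš, V. E. (1965). *Mathematical Theory of Connecting Networks and Telephone Traffic.* Academic Press.

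Ben-Sasson, E. and M. Sudan (2006). Robust Locally Testable Codes and Products of Codes. *Random Structures and Algorithms* **28**.

Ben-Sasson, E. and M. Sudan (2008). Short PCPs with Polylog Query Complexity. *SIAM Journal on Computing* **38**.

Bhattiprolu, V., V. Guruswami, E. Lee, and X. Ren (2025). Inapproximability of Finding Sparse Vectors in Codes, Subspaces, and Lattices. arXiv:2410.02636.

Chalermsook, P., B. Laekhanukit, and D. Nanongkai (2013). Independent Set, Induced Matching, and Pricing: Connections and Tight (Subexponential Time) Approximation Hardnesses. arXiv:1308.2617.

Chaum, D. (1988). The Dining Cryptographers Problem. *Journal of Cryptology* **1**.

Cheraghchi, M. (2010). *Applications of Derandomization Theory in Coding.* Ph.D. Thesis, EPFL.

Coleman, T. F. and A. Pothen (1984). The Sparse Null Space Basis Problem. Cornell University Technical Report TR 84-598.

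Cygan, M., Ł. Kowalik, and M. Wykurz (2009). Exponential-Time Approximation of Weighted Set Cover. *Information Processing Letters* **109**.

Dinur, I. (2007). The PCP Theorem by Gap Amplification. *Journal of the ACM* **54**.

Gao, S. (2026). Mathematics and Efficiency of Song's CVP Hardness Reduction. arXiv:2610.39211.

Gotlib, R. and T. Kaufman (2022). List Agreement Expansion from Coboundary Expansion. arXiv:2210.15714.

Gottlieb, L.-A. and T. Neylon (2016). Matrix Sparsification and the Sparse Null Space Problem. *Algorithmica* **76**: 426–444.

Guruswami, V., C. Umans, and S. Vadhan (2009). Unbalanced Expanders and Randomness Extractors from Parvaresh–Vardy Codes. *Journal of the ACM* **56**.

Ishai, Y., E. Kushilevitz, R. Ostrovsky, and A. Sahai (2007). Zero-Knowledge from Secure Multiparty Computation. *Proceedings of the 39th ACM Symposium on Theory of Computing.*

Justesen, J. (1972). A Class of Constructive Asymptotically Good Algebraic Codes. *IEEE Transactions on Information Theory* **18**.

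McCormick, S. T. (1983). *A Combinatorial Approach to Some Sparse Matrix Problems.* Ph.D. Thesis, Stanford University.

MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch (2026). ETH is Dead, Long Live SH. arXiv:2611.02650.

Papadimitriou, C. H. and M. Yannakakis (1991). Optimization, Approximation, and Complexity Classes. *Journal of Computer and System Sciences* **43**.

Polishchuk, A. and D. A. Spielman (1994). Nearly-Linear Size Holographic Proofs. *Proceedings of the 26th ACM Symposium on Theory of Computing.*

Raz, R. and S. Safra (1997). A Sub-Constant Error-Probability Low-Degree Test, and a Sub-Constant Error-Probability PCP Characterization of NP. *Proceedings of the 29th ACM Symposium on Theory of Computing.*

Shoup, V. (1990). New Algorithms for Finding Irreducible Polynomials over Finite Fields. *Mathematics of Computation* **54**.

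Stearns, R. E. and H. B. Hunt III (1990). Power Indices and Easier Hard Problems. *Mathematical Systems Theory* **23**.

Viderman, M. (2015). A Combination of Testability and Decodability by Tensor Products. *Random Structures and Algorithms* **46**.
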